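# Component Erasure in Compressed Data Separation with Randomly Perturbed Redundant Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask what split analysis returns when its tight frames carry small Gaussian errors. We take Gaussian measurements with $m/n\to0$, sufficiently sparse components, and incoherent, redundant, localized, shift-invariant frames. In this setting $\ell_1$ split analysis converges to a square-root Lasso with one unknown per component. With noiseless data and an exact measurement matrix, every component is recovered below an explicit threshold. Immediately above it, a whole component is erased. For $0<q\le1$ and arbitrary Parseval frames with redundancy bounded away from one, we show that $\ell_q$ split analysis collapses to zero when the number of measurements is much smaller than a squared Gaussian width. When it is much larger, sparse components are recovered from noiseless data under a coherence condition.

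**Index Terms—** Compressed data separation, perturbation, tight frame, phase transition, square-root Lasso.

## 1 Introduction

Compressed data separation aims to recover components $f_1,\dots,f_J\in\mathbb R^n$ from $m\ll n$ measurements
$$y=A(f_1+\dots+f_J)+z .$$
Each $D_i^*f_i$ is sparse, where $D_i\in\mathbb R^{n\times d_i}$ is a Parseval frame, that is, $D_iD_i^*=I$. If only approximations $\tilde A$ and $\tilde D_i$ are available, split analysis solves
$$\hat f\in\operatorname*{arg\,min}_{g_1,\dots,g_J}\ F(g):=\sum_i\|\tilde D_i^*g_i\|_q^q\quad\text{s.t.}\quad\Big\|\tilde A\sum_i g_i-y\Big\|_2\le\varepsilon. \tag{1.1}$$

For exact frames, guarantees were proved in [1], [2]. Perturbations of the matrix were studied in [3], and perturbations of a single analysis operator in [4]. Zhang, Wang, Wang, Huang and Wang [5] treated (1.1) itself. Their error bounds require frame errors below a tolerance of order $d^{1/2-1/q}$ or $(s/d)^{1/q-1/2}$, where $s$ is the sparsity and $d$ the number of frame vectors. Their experiments use Gaussian frame errors.

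These results are upper bounds. Precise asymptotics are known for uncertainty in the measurement matrix [6], [7], but to our knowledge not for uncertainty in an analysis operator. Is the decaying tolerance real for Gaussian errors, and what does (1.1) return beyond it?

The answer comes from comparing two costs. A redundant frame cannot cancel the noise in its own coefficients, so the perturbation charges each component in proportion to its Euclidean norm. The program can avoid this charge by dropping the component and fitting its measurements with a vector of negligible Euclidean norm. For $q=1$ both costs can be computed exactly.

Our contributions, all for Gaussian measurements, are the following.

- For $q=1$, $m/n\to0$, incoherent regular redundant frames and sufficiently sparse components, we find the limit of (1.1). Frame errors, matrix errors and noise may all be present (Theorem 2.1).
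- We deduce a discontinuous transition with an exact constant (Corollary 2.1). Sufficiently incoherent orthonormal bases have no transition at this scale (Proposition 2.1).
- For every $q$ and all redundant Parseval frames, we prove a collapse bound and, under a coherence condition, a recovery bound at the same scale (Theorem 2.2). In particular, the power of $d$ in the tolerances of [5] cannot be improved.

Several ideas come from earlier work. Noise in a model is known to act as a regularizer [8]. Fitting arbitrary data cheaply is the quotient property [9], [10], whose sharp constant for a basis appears in [11]. The square-root Lasso is from [12]. The main new ingredient is Lemma A.1, which decouples the perturbed $\ell_1$ objective for an arbitrary Parseval frame.

Section 2 states the results, Section 3 evaluates them in examples, and Section 4 concludes. The proofs are in Appendices A and B.

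## 2 Main Result

Throughout, $m\le n$ and
$$\tilde D_i=D_i+\sigma_iG_i,\qquad \tilde A=A+\alpha A',\qquad z=\zeta z_0 .$$
The $G_i$ have $N(0,1)$ entries, while $A$, $A'$ and $z_0$ have $N(0,1/m)$ entries. All entries are independent. The frame error has operator norm of order $\sigma_i\sqrt{d_i}$.

The mutual coherence $\mu$ is the largest absolute entry of the matrices $D_i^*D_{i'}$ with $i\ne i'$, and $\mu=0$ if $J=1$. Thus
$$|\langle g,g'\rangle|\le\mu\|D_i^*g\|_1\|D_{i'}^*g'\|_1\qquad(i\ne i'). \tag{2.1}$$
We write $a_{[k]}$ for the best $k$-term approximation of $a$. The Gaussian width of a set $S$ is $w(S)=\mathbb E\sup_{v\in S}\langle\gamma,v\rangle$, with $\gamma$ standard Gaussian.

### 2.1 The exact limit of $\ell_1$ split analysis

**Definition 2.1.** For a Parseval frame $D\in\mathbb R^{n\times d}$ and $\xi\sim N(0,I_d)$, let
$$\Delta(D)=\mathbb E\min_g\|\xi-D^*g\|_1,\qquad \beta(D)=\max_{g\ne0}\frac{\|g\|_2}{\|D^*g\|_1}.$$

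The first quantity measures redundancy: $(d-n)/3\le\Delta(D)\le d$ by Lemma A.2, and $\Delta=0$ for a basis.

**Definition 2.2 (Regular frames).** A sequence of Parseval frames with Gram matrices $P=D^*D$ is *regular* if there are a constant $C_0$ and a summable sequence $(\omega_t)$, both independent of $n$, such that:

1. $d\le C_0n$;
2. $|P_{jl}|\le\omega_{|j-l|}$, where $|j-l|$ is the cyclic distance in $\mathbb Z_d$;
3. the range of $D^*$ is invariant under a cyclic shift by $p$ places, for some divisor $p\le C_0$ of $d$.

Orthonormal bases are regular. So are periodic tight filter banks with fixed finite filters, such as undecimated wavelet frames of fixed depth. If $D$ is regular, so is $UD$ for every orthogonal $U$.

Some column of $P$ has squared $\ell_2$ norm at least $n/d$, and every column has bounded $\ell_1$ norm. Hence $\beta(D)$ is bounded away from zero for regular frames. Put
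$$\beta=\max_i\beta(D_i),\qquad L=\sqrt{2\log(n/m)},\qquad \nu=\frac{\sqrt m}{\beta L}.$$
We let $n\to\infty$ under two assumptions.

**(H1)** We have $q=1$ and $m/n\to0$, the frames are regular, and $J$ and $\alpha,\zeta,\varepsilon\ge0$ are fixed.

**(H2)** We have $f_i=r_i\phi_i$, with fixed $r_i\ge0$ and deterministic unit vectors $\phi_i$. Moreover,
$$\|D_i^*\phi_i\|_1\le\sqrt s,\qquad s/\nu^2\to0,\qquad \mu^2s\nu^2\to0.$$

The first inequality holds whenever $D_i^*\phi_i$ is $s$-sparse.

**Theorem 2.1.** *Assume* (H1) *and* (H2)*. Suppose that for every $i$,*
$$\liminf d_i/n>1,\qquad \sigma_i\Delta(D_i)/\nu\to\ell_i\in(0,\infty).$$
*For $x\in\mathbb R^J$, define*
$$Q(x)=\sqrt{\|x-r\|_2^2+\alpha^2\|x\|_2^2+\zeta^2},\qquad H(x)=\sum_i\ell_i|x_i|+\frac{(Q(x)-\varepsilon)_+}{\sqrt{1+\alpha^2}}.$$
*Then, uniformly over the solutions $\hat f$ of* (1.1)*,*
$$\min_{x\in\arg\min H}\ \sum_i\|\hat f_i-x_i\phi_i\|_2\to0\quad\text{in probability.}$$

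*Proof.* See Appendix A. □

The frame errors here have operator norm of order $\sqrt{m/n}/L$, which tends to zero.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, the following limits hold in probability.*

1. *If $\sum_i\ell_i^2>1$, then $\min_i\|\hat f_i\|_2\to0$, whatever the values of $\alpha,\zeta,\varepsilon$.*
2. *Let $\alpha=\zeta=\varepsilon=0$ and all $r_i>0$. If $\sum_i\ell_i^2<1$, then $\hat f_i-f_i\to0$ for every $i$. If $\sum_i\ell_i^2>1$, then*
$$\hat f_i-(r_i-\rho\ell_i)_+\phi_i\to0,$$
*where $\rho$ is the unique positive solution of $\sum_i\min(r_i/\rho,\ell_i)^2=1$. Since $\rho>\min_i r_i/\ell_i$, a component with the smallest ratio $r_i/\ell_i$ is erased.*

*Proof.* The second term of $H$ is $1$-Lipschitz. At a point with no zero coordinate, the first term can be decreased at rate $\|\ell\|_2$. So if $\|\ell\|_2>1$, every minimizer has a zero coordinate, which proves part 1.

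In part 2, $H(x)-H(r)\ge(1-\|\ell\|_2)\|x-r\|_2$, which settles the case $\|\ell\|_2<1$. If $\|\ell\|_2>1$, a minimizer $x$ has $\rho:=\|x-r\|_2>0$ by part 1. The optimality condition $(r_i-x_i)/\rho\in\ell_i\,\partial|x_i|$ gives $x_i=(r_i-\rho\ell_i)_+$, and hence the equation for $\rho$. Its left side equals $\|\ell\|_2^2$ for $\rho\le\min_i r_i/\ell_i$ and then decreases strictly to zero. □

**Remark 2.1.** The threshold does not depend on the amplitudes or, within (H2), on the sparsity. With equal $\ell_i$ it is $\ell_i=J^{-1/2}$, so the components share one perturbation budget. For $J=1$ we obtain an all-or-nothing law for ordinary $\ell_1$-analysis: the estimate tends to $f_1$ if $\ell_1<1$ and to $0$ if $\ell_1>1$.

The next statement shows that redundancy is the cause.

**Proposition 2.1.** *Assume* (H1) *and* (H2) *with $\alpha=\zeta=\varepsilon=0$. Let the $D_i$ be orthonormal bases, with $\mu\nu^2\to0$ and $\sigma_in=O(\nu)$. Then $\hat f_i-f_i\to0$ in probability for every $i$.*

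*Proof.* See the end of Appendix A. □

### 2.2 Arbitrary redundant frames and $0<q\le1$

We now measure the perturbation by an equivalent sparsity $\kappa>0$, assuming that
$$\sigma_i\sqrt{d_i}=(\kappa/d_i)^{1/q-1/2}\quad\text{for every }i. \tag{2.2}$$
Set
$$\lambda=\kappa^{1/q-1/2},\qquad \mathcal K_i=\{g:\|g\|_2\le1,\ \|D_i^*g\|_q\le\lambda\},\qquad W=\max_iw(\mathcal K_i).$$

**Theorem 2.2.** *Let $0<q\le1$ and $\delta>0$. Let the $D_i$ be Parseval frames with $d_i\ge(1+\delta)n$, and assume* (2.2)*. There are $C,c>0$, depending only on $q,\delta,J$, for which the following statements hold for all global minimizers of* (1.1)*.*

1. *If $W\ge8\sqrt m$, then with probability at least $1-Ce^{-cm}$, for all $y\in\mathbb R^m$ and all $\varepsilon\ge0$,*
$$\sum_i\|\hat f_i\|_2\le C\frac{\sqrt m}{W}\|y\|_2 .$$
2. *Let $\alpha=\zeta=\varepsilon=0$ and $t\ge1$. With probability at least $1-e^{-t^2/2}-Ce^{-cn}$, all components with $\|D_i^*f_i\|_q\le\lambda\|f_i\|_2$, in particular all $\kappa$-sparse ones, satisfy*
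$$\sum_i\|\hat f_i-f_i\|_2\le C\Big(\frac{W+t}{\sqrt m}+\sqrt{\mu\kappa}\Big)\sum_i\|f_i\|_2 .$$

*Proof.* See Appendix B. □

**Corollary 2.2.** *In the setting of Theorem 2.2, let $d_i\le C_0n$ and $1\le\kappa\le n/(2C_0)$. Suppose that for some $i$ there are at least $n/C_0$ orthonormal vectors $u_l$ with $\|D_i^*u_l\|_q\le C_0$. Then $W^2\asymp\kappa\log(n/\kappa)$, with constants depending on $C_0$.*

*Proof.* See the end of Appendix B. □

**Remark 2.2.** For filter banks with fixed finite filters, one can take the canonical basis as the $u_l$. The estimate then collapses, however sparse the signal, once the frame error is much larger than
$$\Big(\frac{m}{d\log(n/m)}\Big)^{1/q-1/2}.$$
So the factor $d^{1/2-1/q}$ in the tolerances of [5] is needed even for random errors, and a smaller $q$ is less tolerant by a power of $d/m$.

## 3 Examples

We evaluate the limit in closed form and report no simulations. Take $J=2$, $\alpha=\zeta=\varepsilon=0$, $\ell_1=\ell_2=\ell$ and $r_1\ge r_2>0$. Corollary 2.1 gives the limiting amplitudes:

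| Perturbation level | First component | Second component |
|---|---|---|
| $\ell<1/\sqrt2$ | $r_1$ | $r_2$ |
| $1/\sqrt2<\ell<r_1/\lVert r\rVert_2$ | $r_1-\ell r_2/\sqrt{1-\ell^2}$ | $0$ |
| $\ell>r_1/\lVert r\rVert_2$ | $0$ | $0$ |

For instance, the amplitudes $(4,3)$ jump to $(1,0)$ as $\ell$ crosses $1/\sqrt2$.

Let $U$ be a normalized Hadamard matrix and $D_2=UD_1$. In both examples below, $\beta=1/\sqrt2$ and $\mu\asymp n^{-1/2}$. Thus (H2) asks that $s\log(n/m)=o(m)$ and $sm=o(n\log(n/m))$.

**Example 3.1 (Repeated bases).** Let $D_1$ list each canonical vector twice, scaled by $1/\sqrt2$. Then $\Delta=n\,\mathbb E|\xi_1-\xi_2|=2n/\sqrt\pi$, and the critical noise level is
$$\sigma_*=\frac1n\sqrt{\frac{\pi m}{8\log(n/m)}} .$$
Without perturbation, these frames and the bases $I,U$ define the same program. Yet if also $m=o(\sqrt n\log n)$, Proposition 2.1 shows that the bases tolerate every fixed multiple of $\sigma_*$.

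**Example 3.2.** Let $D_1$ be the direct sum of $n/2$ copies of the Parseval frame formed by three equiangular vectors in $\mathbb R^2$. Each block has range $\{a\in\mathbb R^3:a_1+a_2+a_3=0\}$. Hence $\Delta=\frac n2\mathbb E|\xi_1+\xi_2+\xi_3|=\frac n2\sqrt{6/\pi}$, and
$$\sigma_*=\frac1n\sqrt{\frac{\pi m}{3\log(n/m)}} .$$

## 4 Conclusion

Under the hypotheses of Theorem 2.1, Gaussian frame errors reduce $\ell_1$ split analysis to a square-root Lasso on the component amplitudes. In the noiseless case its first failure is the loss of an entire component.

The exact law is asymptotic, and some error terms in its proof decay only as $1/\sqrt{\log(n/m)}$. It does not cover $q<1$, $m\asymp n$, or oversampled DCT frames, whose Gram matrices decay too slowly. Theorem 2.2 applies in these cases, but only up to constants.

## Appendix A: Proof of Theorem 2.1

We first recall standard Gaussian estimates. Let $\Gamma$ be a standard Gaussian matrix with $m$ rows, and let $S$ be a compact set in the Euclidean ball of radius $R_S$ about $0$. By Gordon's comparison inequalities [13] and Gaussian concentration (see also [14]), each of the following holds with probability at least $1-e^{-t^2/2}$:

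- **(G1)** $\|\Gamma v\|_2\ge\sqrt m\|v\|_2-w(S)-(t+2)R_S$ for all $v\in S$.
- **(G2)** $\max_{v\in S}\langle\Gamma v,b\rangle\ge w(S)-(\sqrt m+t+2)R_S$ for all unit vectors $b$.
- **(G3)** $\|\Gamma v\|_2\le w(S)+(\sqrt m+t+2)R_S$ for all $v\in S$.

A standard Gaussian $n\times d$ matrix $G$ with $n\le d$ has $\|G\|_{op}\le3\sqrt d$ with probability at least $1-e^{-d/2}$. On this event,
$$\|G^*g\|_q\le3d^{1/q}\|g\|_2\quad\text{for all }g. \tag{A.1}$$

**Lemma A.1 (Decoupling).** *For $0<\eta<1$ there are $\theta\in(0,1)$ and $R,c,d_0>0$, depending only on $\eta$, with the following property. Let $D\in\mathbb R^{n\times d}$ be a Parseval frame with $d\ge d_0$, and write $\Delta=\Delta(D)$ and $k=\lceil\theta d\rceil$. Let $\tilde D=D+\sigma G$ with $6R\sigma\sqrt d\le\eta$, and fix a unit vector $\phi$. With probability at least $1-e^{-cd}$:*

*(a) For every $g\in\mathbb R^n$,*
$$\|\tilde D^*g\|_1\ge(1-\eta)\|(D^*g)_{[k]}\|_1+\sigma(\Delta-2\eta d)\|g\|_2 .$$

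*(b) There is $h$ with $\|h\|_2\le R\sigma\sqrt d$ and*
$$\|\tilde D^*(\phi+h)\|_1\le\|D^*\phi\|_1+\sigma(\Delta+4\eta d).$$

*Proof.* Put $M=6/\eta$, $R=M/\sqrt\theta$ and $P=D^*D$. Define
$$V(v)=\min\{\|v+b\|_1:\ b\in\operatorname{ran}D^*,\ \|b\|_2\le R\sqrt d\},\qquad \Delta_R=\mathbb EV(\xi).$$
Then $\Delta\le\Delta_R\le d$. The function $V$ is convex, even and $\sqrt d$-Lipschitz. Convexity and symmetry give $\mathbb EV(\xi+v)\ge\Delta_R$ for every fixed $v$.

*A uniform bound.* Let $\mathcal U$ be the set of unit vectors $Dx$ with $x$ $k$-sparse. Let $\mathcal V$ be the set of vectors $(I-P)x$ of norm at most $R\sqrt d$, with $x$ $k$-sparse. For fixed $u\in\mathcal U$ and $v\in\mathcal V$, concentration gives
$$\mathbb P\big(V(G^*u+v)<\Delta_R-\eta d/4\big)\le e^{-\eta^2d/32}.$$

Take an $\eta/16$-net of $\mathcal U$ and an $\eta\sqrt d/16$-net of $\mathcal V$. Their product has at most $\binom dk^2(48/\eta)^k(48R/\eta)^k$ points. Choose $\theta$ so small that, for large $d$, this number is at most $e^{\eta^2d/64}$ and $6\sqrt{kd}\le\eta d/2$.

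When $\|G\|_{op}\le3\sqrt d$, passing to the nets changes $V$ by at most $\eta d/4$. So, outside an event of exponentially small probability, this norm bound holds and
$$V(G^*u+v)\ge\Delta_R-\eta d/2\quad\text{for all }u\in\mathcal U,\ v\in\mathcal V.$$

Now let $a\in\operatorname{ran}D^*$ with $\|a\|_1\le Md$, and let $T$ index its $k$ largest entries. Then $\|a_{T^c}\|_2\le\|a\|_1/\sqrt k\le R\sqrt d$. Since $(I-P)a=0$, we have
$$v:=(I-P)a_{T^c}=-(I-P)a_T\in\mathcal V.$$
As $a_{T^c}=v+Pa_{T^c}$, it follows that $\|G^*u+a_{T^c}\|_1\ge V(G^*u+v)$. Also $\|(G^*u)_T\|_1\le3\sqrt{kd}$. Therefore, for all $u\in\mathcal U$,
$$\|G^*u+a\|_1\ge\|a_T\|_1+\|G^*u+a_{T^c}\|_1-2\|(G^*u)_T\|_1\ge\|a_T\|_1+\Delta_R-\eta d. \tag{A.2}$$

*Part (a).* Let $\|g\|_2=1$ and $a=D^*g/\sigma$. If $\|a\|_1>Md$, then (A.1) gives
$$\|a+G^*g\|_1\ge\|a\|_1-3d\ge(1-\eta)\|a\|_1+\Delta.$$
Otherwise $g$ is within $R\sigma\sqrt d\le\eta/6$ of $\sigma Da_T$, and hence within $\eta/3$ of some $u\in\mathcal U$. Then $\|G^*(g-u)\|_1\le\eta d$, and (A.2) gives (a).

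*Part (b).* Fix $u\in\mathcal U$. On the event above, a minimizer $a\in\operatorname{ran}D^*$ of $\|G^*u+a\|_1$ has $\|a\|_1\le2\|G^*u\|_1\le6d\le Md$. By (A.2), the minimum is at least $\Delta_R-\eta d$. The event has probability at least $1-\eta$ for large $d$, so taking expectations yields $\Delta_R\le\Delta+2\eta d$.

By concentration, $V(G^*\phi)\le\Delta+3\eta d$ with probability at least $1-e^{-\eta^2d/2}$. Let $b$ attain $V(G^*\phi)$ and set $h=\sigma Db$. Then $D^*h=\sigma b$ and $\|G^*h\|_1\le\eta d$. The triangle inequality gives (b). □

**Lemma A.2.** *Every Parseval frame satisfies $(d-n)/3\le\Delta(D)\le d$.*

*Proof.* The upper bound follows by taking $g=0$. By duality, $\Delta=w(\ker D\cap[-1,1]^d)$. This central section of the cube has dimension $b=d-n$, and its volume is at least $2^b$ by Vaaler's theorem [15].

Urysohn's inequality says that, among convex bodies of given volume, the ball has the least width. The unit ball in $\mathbb R^b$ has width at least $\sqrt{2b/\pi}$ and volume at most $(2\pi e/b)^{b/2}$. Hence $\Delta\ge2b/(\pi\sqrt e)\ge b/3$. □

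The next two lemmas assume (H1) and $m\to\infty$. Together they show that fitting a residual of unit length costs $\nu$.

**Lemma A.3.** *Let $D$ be one of the frames. Fix $K,t>0$ and $\theta\in(0,1)$, and put $k=\lceil\theta d\rceil$. The set*
$$Z(t)=\{g:\ \|g\|_2\le K,\ \|D^*g\|_1\le K\nu,\ \|(D^*g)_{[k]}\|_1\le t\nu\}$$
*satisfies $w(Z(t))\le(t+o(1))\sqrt m$.*

*Proof.* Fix an integer $B$, and partition $\mathbb Z_d$ into arcs $I$ with lengths in $[B,2B]$. Under a uniformly random rotation of the partition, $j$ and $l$ lie in different arcs with probability at most $\min(1,|j-l|/B)$.

Let $g\in Z(t)$ and $a=D^*g$. Since $Pa=a$,
$$(Pa_I-a_I)_j=\sum_lP_{jl}\big(1_I(l)-1_I(j)\big)a_l .$$
Averaging over rotations, we find one for which
$$\sum_I\|Pa_I-a_I\|_1\le\eta_B\|a\|_1,\qquad \eta_B:=4\sum_{j\ge1}\omega_j\min(1,j/B).$$
Note that $\eta_B\to0$ as $B\to\infty$.

Call the $k'=\lfloor k/(2B)\rfloor$ arcs with the largest $\|a_I\|_1$ *heavy*. They contain at most $k$ indices in total. Hence the vectors $g_I=Da_I$ satisfy
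$$\sum_{I\text{ heavy}}\|g_I\|_2\le\beta\sum_{I\text{ heavy}}\|Pa_I\|_1\le\beta(t+K\eta_B)\nu,\qquad \sum_I\|g_I\|_2^2\le K^2.$$
The part $a'$ of $a$ outside the heavy arcs has $\|a'\|_\infty\le K\nu/k'$, so $\|a'\|_2\le K\nu/\sqrt{k'}$.

For any arc $I$ with length in $[B,2B]$, let $X_I$ be the norm of the projection of $\gamma$ onto the span of the columns of $D$ indexed by $I$. Put $L'=L+\sqrt{2B}$. Since $\mathbb P(X_I>\sqrt{2B}+u)\le e^{-u^2/2}$,
$$\mathbb E(X_I-L')_+^2\le\int_0^\infty2u\,e^{-(L+u)^2/2}\,du\le\frac{2m}{nL^2}.$$
By Cauchy–Schwarz,
$$\langle\gamma,g\rangle\le L'\beta(t+K\eta_B)\nu+K\Big(\sum_I(X_I-L')_+^2\Big)^{1/2}+\frac{K\nu\|\gamma\|_2}{\sqrt{k'}},$$
where the sum runs over all such arcs, of which there are at most $2Bd$.

The right side does not depend on $g$. Its first term is $(t+K\eta_B+o(1))\sqrt m$. The other two have expectation $O(\sqrt m/L)=o(\sqrt m)$. Letting $B\to\infty$ finishes the proof. □

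**Lemma A.4.** *Let $D$ be one of the frames with $\beta(D)=\beta$. With probability tending to one, every $b\in\mathbb R^m$ equals $\tilde Au$ for some $u$ with*
$$\|D^*u\|_1\le\frac{(1+o(1))\,\nu}{\sqrt{1+\alpha^2}}\|b\|_2,\qquad \|u\|_2\le O(1/L)\|b\|_2 .$$

*Proof.* Let $S=\{u:\|D^*u\|_1\le1,\ \|u\|_2\le m^{-1/2}\}$. We first show that $w(S)\ge(1-o(1))\beta L$.

Choose $a\in\operatorname{ran}D^*$ with $\|a\|_2=1$ and $\|a\|_1=1/\beta$. Its $d/p$ shifts by multiples of $p$ have the form $D^*u_l$, with unit vectors $u_l$. For each $l$,
$$\sum_{l'}|\langle u_l,u_{l'}\rangle|\le\|a\|_1^2=\beta^{-2}. \tag{A.3}$$
Fix $\eta\in(0,1)$. By (A.3), greedy selection gives at least $\eta\beta^2d/p$ of these vectors with pairwise inner products at most $\eta$. Divide them into $m$ groups, each of size of order $n/m$. By the Sudakov–Fernique inequality, the maximum of $\langle\gamma,u_l\rangle$ over one group has mean at least $(\sqrt{1-\eta}-o(1))L$.

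Take the maximizing vector from each group, add these vectors, and multiply by $\beta/m$. The result lies in $S$, with the $\ell_2$ bound following from (A.3). Since $\eta$ is arbitrary, the width bound follows.

Now write $\tilde A=\sqrt{(1+\alpha^2)/m}\,\Gamma$. By (G2) with $t=\sqrt m$, the convex set $\Gamma S$ contains the centered ball of radius $w(S)-4\ge(1-o(1))\sqrt m/\nu$. Rescaling proves the lemma. □

*Proof of Theorem 2.1.* Since $s\ge1$, (H2) implies $\nu\to\infty$ and $m\to\infty$. By (2.1), $|\langle\phi_i,\phi_{i'}\rangle|\le\mu s\to0$ for $i\ne i'$. By Lemma A.2,
$$\sigma_id_i\asymp\nu,\qquad \sigma_i\sqrt{d_i}=O(\sqrt{m/n}/L)\to0 .$$
Fix a small $\eta>0$ and apply Lemma A.1 to every frame. All statements below hold with probability tending to one, simultaneously for all minimizers. The constants $C$ and $K$ do not depend on $\eta$ or $n$.

Put
$$\mathcal A=[A\mid A'\mid z_0],\qquad v(g)=\Big(\sum_i(g_i-f_i),\ \alpha\sum_ig_i,\ -\zeta\Big).$$
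Then $\sqrt m\,\mathcal A$ is standard Gaussian, and $\tilde A\sum_ig_i-y=\mathcal Av(g)$.

**Step 1: An upper bound on the optimal value.** Fix $x\in\arg\min H$. Let $g_i=x_i(\phi_i+h_i)$, with $h_i$ from Lemma A.1(b). Since $\|\tilde A\|_{op}=O(\sqrt{n/m})$, we have $\|\tilde Ah_i\|_2=O(R/L)\to0$. The deterministic vector $v(x_1\phi_1,\dots,x_J\phi_J)$ has norm $Q(x)+o(1)$. Hence the residual $b=y-\tilde A\sum_ig_i$ has norm $Q(x)+o(1)$.

By Lemma A.4, choose $u$ with $\tilde Au=(1-\varepsilon/\|b\|_2)_+\,b$, taking $u=0$ if $b=0$. Add $u$ to a component whose frame attains $\beta$. The resulting point is feasible. By (A.1), the Gaussian part of the cost of $u$ is $O(\nu/L)$. Since $\sqrt s=o(\nu)$, we obtain
$$F(\hat f)/\nu\le\min H+C\eta+o(1). \tag{A.4}$$

**Step 2: Consequence of decoupling.** Let $k_i=\lceil\theta d_i\rceil$ and $\hat t_i=\|(D_i^*\hat f_i)_{[k_i]}\|_1/\nu$. Lemma A.1(a) gives
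$$F(\hat f)/\nu\ge(1-\eta)\sum_i\hat t_i+\sum_i(\ell_i-C\eta-o(1))\|\hat f_i\|_2. \tag{A.5}$$
For small $\eta$, (A.4) and (A.5) bound each $\|\hat f_i\|_2$. Together with (A.1), this gives a constant $K$ such that
$$\|\hat f_i\|_2\le K,\qquad \|D_i^*\hat f_i\|_1\le K\nu. \tag{A.6}$$

**Step 3: Consequence of feasibility.** Let $Z_i$ denote the sets of Lemma A.3 for $D_i$. For each $(t_i)$ in the finite grid $\{\eta,2\eta,\dots,\lceil K/\eta\rceil\eta\}^J$, the set $\{v(g):g_i\in Z_i(t_i)\}$ has bounded radius. Its width is
$$\sqrt{1+\alpha^2}\sum_iw(Z_i(t_i))\le\sqrt{1+\alpha^2}\Big(\sum_it_i+o(1)\Big)\sqrt m .$$
Apply (G1) with $t=m^{1/4}$ to all these sets, and round each $\hat t_i$ up to the grid. This yields
$$\varepsilon\ge\|\mathcal Av(\hat f)\|_2\ge\|v(\hat f)\|_2-\sqrt{1+\alpha^2}\sum_i(\hat t_i+\eta)-o(1). \tag{A.7}$$

**Step 4: Consequence of the mutual coherence.** Put $\hat x_i=\langle\hat f_i,\phi_i\rangle$. For $i'\ne i$, (2.1), (A.6) and (H2) give $|\langle\hat f_{i'},\phi_i\rangle|\le K\mu\nu\sqrt s\to0$. Thus
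$$\Big\langle\sum_{i'}\hat f_{i'},\phi_i\Big\rangle=\hat x_i+o(1),\qquad \Big\langle\sum_{i'}f_{i'},\phi_i\Big\rangle=r_i+o(1).$$
The Gram matrix of the $\phi_i$ tends to the identity, so $\|v(\hat f)\|_2\ge Q(\hat x)-o(1)$. By (A.7) and $\hat t_i\ge0$,
$$\sum_i\hat t_i\ge\frac{(Q(\hat x)-\varepsilon)_+}{\sqrt{1+\alpha^2}}-J\eta-o(1).$$

**Step 5: Identifying the limit.** Insert this into (A.5) and compare with (A.4):
$$\big[H(\hat x)-\min H\big]+\sum_i\ell_i\big(\|\hat f_i\|_2-|\hat x_i|\big)\le C\eta+o(1).$$
Every term on the left is nonnegative and $\eta$ is arbitrary, so each tends to zero in probability. Since $H$ is continuous and coercive, $\hat x$ approaches $\arg\min H$. Finally,
$$\|\hat f_i-\hat x_i\phi_i\|_2^2=\|\hat f_i\|_2^2-\hat x_i^2\le2K\big(\|\hat f_i\|_2-|\hat x_i|\big)\to0 .$$
This proves the theorem. □

*Proof of Proposition 2.1.* Lemmas A.1, A.3 and A.4 do not use redundancy. Step 1, with $x=r$ and $\Delta=0$, gives $F(\hat f)\le(C\eta+o(1))\nu$.

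Put $N=\max(1,\max_i\|\hat f_i\|_2)$ and $v_i=(\hat f_i-f_i)/N$. By Lemma A.1(a), (A.1) and (H2), we have $v_i\in Z_i(C\eta)$ for a fixed $K$. Since $A\sum_iv_i=0$, Lemma A.3 and (G1) give $\|\sum_iv_i\|_2\le C\eta+o(1)$. The cross terms $\langle v_i,v_{i'}\rangle$ are $O(\mu\nu^2)=o(1)$ by (2.1).

Hence $\|\hat f_i-f_i\|_2\le(C\eta+o(1))N$. For small $\eta$ this bounds $N$, and letting $\eta\to0$ proves the claim. □

## Appendix B: Proof of Theorem 2.2

The following lemma rests on a smallest singular value bound that does not depend on the mean of the matrix. Such bounds are known [16], [17]. We include the short Gaussian moment argument, in the manner of [16], because we need a failure probability below $4^{-d}$.

**Lemma B.1.** *Let $D\in\mathbb R^{n\times d}$ with $d\ge(1+\delta)n$ and $d\ge d_0(\delta)$. With probability at least $1-2^{-d}$,*
$$\|(D+\sigma G)^*g\|_q\ge c(q,\delta)\,\sigma d^{1/q}\|g\|_2\quad\text{for all }g.$$

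*Proof.* Put $b=d-n$, $j=\lfloor b/2\rfloor$ and $p=\lfloor b/8\rfloor$. These are all of order $d$. Delete a fixed set of $j$ rows from $D^*/\sigma+G^*$, and call the result $X$.

For a fixed unit vector $v$, the number $1/\langle v,(X^*X)^{-1}v\rangle$ is the squared distance from $Xv$ to $X(v^\perp)$. Conditionally on the restriction of $X$ to $v^\perp$, it is a noncentral chi-square variable with $N=b-j+1\ge b/2$ degrees of freedom. Such a variable stochastically dominates the central one, so
$$\mathbb E\langle v,(X^*X)^{-1}v\rangle^p\le\prod_{i=1}^p(N-2i)^{-1}\le(4/b)^p .$$

Let $u$ be a right singular vector for the least singular value $s_{\min}$ of $X$. Then $\langle v,(X^*X)^{-1}v\rangle\ge\langle v,u\rangle^2s_{\min}^{-2}$. For $v$ uniform on the sphere,
$$\mathbb E_v\langle v,u\rangle^{2p}=\prod_{i=0}^{p-1}\frac{2i+1}{n+2i}\ge\Big(\frac p{3d}\Big)^p .$$
Averaging over $v$ gives $\mathbb Es_{\min}^{-2p}\le(C_\delta/d)^p$. By Markov's inequality, $\mathbb P(s_{\min}\le c_\delta\sqrt d)\le4^{-d}$ for a small $c_\delta>0$.

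Take a union bound over the at most $2^d$ deleted sets. Given $g$, delete the $j$ largest entries of $(D+\sigma G)^*g$. The remainder has norm at least $c_\delta\sigma\sqrt d\|g\|_2$. So each deleted entry has magnitude at least $c_\delta\sigma\|g\|_2$, which proves the lemma. □

*Proof of Theorem 2.2.* By enlarging $C$, we may assume that $n$ is large.

**Step 1: Estimation of the perturbations.** By (2.2), $\sigma_id_i^{1/q}=\lambda$. Lemma B.1 and (A.1) show that, with probability at least $1-Ce^{-cn}$, for all $i$ and $g$,
$$\|\tilde D_i^*g\|_q\ge c\lambda\|g\|_2,\qquad \big|\,\|\tilde D_i^*g\|_q^q-\|D_i^*g\|_q^q\,\big|\le(3\lambda\|g\|_2)^q. \tag{B.1}$$

**Step 2: Collapse.** Let $i$ attain $W$, and put $\tau=\sqrt{1+\alpha^2}\,W/\sqrt m$. Apply (G2) and (G3) to $\mathcal K_i$ with $t=\sqrt m$, noting that $2\sqrt m+2\le W/2$. For every unit vector $b$ there is then $g\in\mathcal K_i$ with
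$$\langle\tilde Ag,b\rangle\ge\tau/2,\qquad \|\tilde Ag\|_2\le3\tau/2 .$$
Consequently
$$\Big\|b-\frac2{9\tau}\tilde Ag\Big\|_2^2\le1-\frac29+\frac19=\frac89 .$$
We iterate on the residual, as is usual for quotient properties. Every $y$ then equals $\tilde Au$, where
$$u=\sum_{l\ge0}c_lg^{(l)},\qquad g^{(l)}\in\mathcal K_i,\qquad |c_l|\le(8/9)^{l/2}\|y\|_2/\tau .$$
By (B.1) and the subadditivity of $\|\cdot\|_q^q$, we get $\|\tilde D_i^*u\|_q^q\le C(\lambda\|y\|_2/\tau)^q$.

The point with $u$ in position $i$ and zeros elsewhere is feasible for every $\varepsilon\ge0$. So the same bound holds for $F(\hat f)$. The first inequality in (B.1) now proves part 1.

**Step 3: Recovery.** By homogeneity, assume $\sum_i\|f_i\|_2=1$. The point $(f_i)$ is feasible, so $F(\hat f)\le F(f)\le C\lambda^q$. By (B.1), first $\|\hat f_i\|_2\le C$, and then $\|D_i^*\hat f_i\|_q\le C\lambda$. Thus $h_i=\hat f_i-f_i$ lies in $C\mathcal K_i$.

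Since $A\sum_ih_i=0$, applying (G1) to $\mathcal K_1+\dots+\mathcal K_J$ gives
$$\Big\|\sum_ih_i\Big\|_2\le C(W+t)/\sqrt m .$$
For $g\in\mathcal K_i$, Hölder's inequality gives
$$\|D_i^*g\|_1\le\|D_i^*g\|_q^{q/(2-q)}\|D_i^*g\|_2^{(2-2q)/(2-q)}\le\sqrt\kappa. \tag{B.2}$$
By (2.1), $\sum_i\|h_i\|_2^2\le\|\sum_ih_i\|_2^2+C\mu\kappa$. This proves part 2. □

*Proof of Corollary 2.2.* By (B.2), each $\mathcal K_i$ lies in the image under the contraction $D_i$ of the set $\{a:\|a\|_1\le\sqrt\kappa,\ \|a\|_2\le1\}$. This set has width $O(\sqrt{\kappa\log(2d_i/\kappa)})$ [14], which gives the upper bound.

For the lower bound, let $k=\lfloor\kappa\rfloor$. For the distinguished index $i$, the set $\mathcal K_i$ contains every vector $C_0^{-1}k^{-1/2}\sum_{l\in T}\pm u_l$ with $|T|=k$. Choose $T$ and the signs according to the $k$ largest values of $|\langle\gamma,u_l\rangle|$. This gives $W\ge c\sqrt{\kappa\log(n/\kappa)}$. □
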